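# How Noisy Are the Successor Features of a Dissimilar Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to transfer in reinforcement learning postulates that the successor features of a source environment equal those of the target plus centred Gaussian noise. We ask whether centred noise in the *dynamics* produces such measurements. Let $H$ be the horizon, and let each row of the transition kernel receive an independent, zero-mean, relative perturbation of size $\varepsilon$. For a fixed policy, the largest error over all rewards linear in $D$ features is $O(\varepsilon H^{5/4}(\log D)^{1/4})$, whatever the number of states. This rate is sharp until it meets the standard bound $\min\{H,\varepsilon H^{3/2}\}$. For each reward, the error is a sum of independent terms with an explicit covariance, up to a remainder of order $\varepsilon^2H^{3/2}$. The remainder cannot be removed: two targets whose values differ by this much can generate identically distributed source successor features. Averaging the source dynamics has no such floor and is minimax optimal. Finally, the measurement model fails for policies optimised in the source.

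## 1. Introduction

Successor features (SFs) let an agent reuse its knowledge of the dynamics when the reward changes (Dayan, 1993; Barreto et al., 2017). When the dynamics change too, the stored SFs are wrong. Abdolshah et al. (2021) treat them as measurements of the target SFs, corrupted by independent $\mathcal N(0,\sigma_{\mathbf S}^2)$ noise, and pass them to a Gaussian process. The variance $\sigma_{\mathbf S}^2$ is set by hand. Environments, however, differ in their transition probabilities, and SFs depend on these through a matrix inverse.

Several lines of work bound this dependence. The simulation lemma gives an error of order $\varepsilon H^2$ (Kearns and Singh, 2002), which is tight for perturbations in total variation (Lobel and Parr, 2024). Recent SF transfer bounds also use worst-case distances between kernels (Nikulski et al., 2026). For relative perturbations, Pinsker's inequality or the total-variance argument of Azar et al. (2013) gives $\varepsilon H^{3/2}$. Zuckerman (2026) obtains a related square-root threshold for adversarially perturbed reversible chains. Entrywise bounds for stationary distributions avoid mixing times but pay for the number of states (O'Cinneide, 1993; Thiede et al., 2015). Closest to us, Mannor et al. (2007) expand the bias and variance of a value function under independent errors in the rows of the kernel. Their expansions are asymptotic for a fixed chain. To our knowledge, the following question has not been answered.

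*If the source dynamics are the target dynamics plus centred independent noise, are the source SFs centred Gaussian measurements of the target SFs, and how large is $\sigma_{\mathbf S}$?*

Our answer holds uniformly over all finite MDPs. The contributions are:

- The sharp size of the noise, simultaneously over all rewards (Theorem 1).
- A Gaussian approximation with an explicit kernel and a sharp bound on the nonlinear remainder (Theorem 2).
- Minimax rates for $N$ sources, which separate access to their dynamics from access to their SFs (Theorem 3).
- The worst-case loss of generalised policy improvement with source SFs, and a selection rule with a smaller loss (Theorem 4).

## 2. Background

### 2.1 Reinforcement Learning

An MDP has a finite set $\mathbb X=\mathcal S\times\mathcal A$ of state-action pairs, a kernel $p(s'|x)$, and a discount $\gamma$. Its horizon is $H=1/(1-\gamma)$. A stationary policy $\pi$ defines the matrices
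$$P(x,(s',a'))=p(s'|x)\pi(a'|s'),\qquad G=(I-\gamma P)^{-1}.$$
The entries of $G$ are nonnegative and each row sums to $H$. For a reward $r$, the action-value function is $Q^\pi=Gr$. We fix an arbitrary starting pair $o\in\mathbb X$.

### 2.2 Successor Features

Let $\phi:\mathbb X\to\mathbb R^D$ satisfy $\|\phi(x)\|_1\le1$, and let $r=\phi^{\mathsf T}w$ with $\|w\|_\infty\le1$. The SFs are $\psi^\pi=G\phi$, so that $Q^\pi=(\psi^\pi)^{\mathsf T}w$. The $\ell_1$ error in $\psi^\pi(o)$ is therefore the largest error in $Q^\pi(o)$ over all $w$. One-hot features give the full successor representation.

Generalised policy improvement (GPI) acts greedily with respect to $\max_iQ^{\pi_i}$. The resulting policy $\pi'$ satisfies $Q^{\pi'}\ge\max_iQ^{\pi_i}$ in the environment where these values were computed (Barreto et al., 2017).

Throughout, $H\ge16$, $D\ge2$, $0<\varepsilon\le1/20$, and
$$\kappa=\min\{H,\log_2D\}.$$
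The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 3. Method

A kernel $\tilde p$ is *$\varepsilon$-close* to $p$ if $|\tilde p-p|\le\varepsilon p$ entrywise. An *$\varepsilon$-source* for the target $p$ is a random kernel $\tilde p$ such that

1. its rows $\tilde p(\cdot|x)$ are independent;
2. $\mathbb E\tilde p=p$;
3. it is always $\varepsilon$-close to $p$.

Entries within a row may be dependent, and different rows may have different laws. A source is drawn once and then stays fixed. It has *noise level* $\sigma$ if $\mathbb E(\tilde p-p)^2\le\sigma^2p^2$ entrywise, so $\sigma=\varepsilon$ is always valid. Tildes mark quantities computed exactly in the source.

The average of $N$ independent $\varepsilon$-sources is an $\varepsilon$-source with noise level $\varepsilon/\sqrt N$. This suggests the following use of pooling and held-out validation.

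> **Algorithm 1: Transfer with pooled dynamics**
>
> **Input:** independent sources $\tilde p_0,\tilde p_1,\dots,\tilde p_N$ and a fixed reward vector $w$.
> 1. Use $\tilde p_0$ to produce $n$ candidate policies, for example a library and its GPI policy.
> 2. Set $\bar p=N^{-1}\sum_{j=1}^N\tilde p_j$.
> 3. Compute the SFs $\bar\psi^\pi$ of each candidate under $\bar p$.
> 4. Return the candidate that maximises $\bar\psi^\pi(o)^{\mathsf T}w$.

### 3.1 Theoretical Analysis

We determine the size of the noise, its shape, what many sources reveal, and the effect of optimising in a source. In Theorems 1–3 the policy is fixed independently of the sources, and we omit it from the notation.

#### Theorem 1

*Every kernel that is $\varepsilon$-close to the target satisfies, for every policy,*
$$\|\tilde\psi(o)-\psi(o)\|_1\le\sqrt2\,\varepsilon H^{3/2}.\tag{1}$$
*An $\varepsilon$-source with noise level $\sigma$ satisfies*
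$$\big(\mathbb E\|\tilde\psi(o)-\psi(o)\|_1^2\big)^{1/2}\le C\sigma H^{5/4}\kappa^{1/4}.\tag{2}$$

**Proof:** The details are in the supplementary material. To see the exponent, scale values to $[0,1]$. Each row then has influence $O(1)$ on a value, however often it is visited, and the influences sum to $O(\sqrt H)$. Their squares therefore also sum to $O(\sqrt H)$. Summing over all features costs only a factor $\sqrt{\log D}$. We turn these estimates into (2) by interpolating between target and source and tracking a divergence between the two SF vectors.

Inequality (1) is the standard bound. Inequality (2) improves it by a factor of order $(H/\log D)^{1/4}$ when $\log D<H$, even though the reward may be chosen after seeing the source. Theorem 3(a) with $N=1$ shows that both exponents in (2) are optimal.

#### Theorem 2

*Fix a reward with $|r|\le1$ and an $\varepsilon$-source. Let $\Delta_y$ be row $y$ of $\tilde P-P$, and define*
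$$\zeta(x)=\gamma\sum_yG(x,y)\,\Delta_yQ .$$
*The summands are independent, centred, and at most $4\varepsilon H$ in absolute value. The covariance of $\zeta$ is*
$$K(x,x')=\gamma^2\sum_yG(x,y)G(x',y)\operatorname{Var}(\Delta_yQ),\qquad K(x,x)\le8\varepsilon^2H^{5/2}.$$
*Moreover,*
$$\big(\mathbb E[\tilde Q(o)-Q(o)-\zeta(o)]^2\big)^{1/2}\le C\varepsilon^2H^{3/2}.\tag{3}$$
*Consequently, the law of $\tilde Q(o)-Q(o)$ is within Wasserstein-1 distance $C(\varepsilon H+\varepsilon^2H^{3/2})$ of $\mathcal N(0,K(o,o))$.*

**Proof:** See the supplementary material.

The term $\zeta$ is the usual first-order term, as in Mannor et al. (2007). The new statement is (3), which involves no property of the chain other than $H$. Taking $r=\phi_d$ applies it to each SF coordinate.

On the scale $\varepsilon H^{5/4}$, the Gaussian approximation has error $O(H^{-1/4}+\varepsilon H^{1/4})$. This supports a Gaussian measurement model for long horizons when $\varepsilon\ll H^{-1/4}$. The noise covariance is $K$, which in general is not diagonal.

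#### Theorem 3

*An estimator knows $\mathbb X,\phi,\pi,\gamma$ and receives information about $N$ i.i.d. $\varepsilon$-sources. Risks are worst-case over MDPs, features and source laws.*

*(a) If it receives the source kernels, the minimax value of $\mathbb E\|\hat\psi-\psi(o)\|_1$ is*
$$\asymp H\min\Big\{1,\ \frac{\varepsilon(H\kappa)^{1/4}}{\sqrt N}\Big\}.$$
*The SFs of the averaged kernel attain this rate.*

*(b) If it receives only the source SFs, at every pair in $\mathbb X$, the minimax value of $\mathbb E|\hat Q-Q(o)|$ for a worst-case, known $w$ is*
$$\asymp H\min\Big\{1,\ \frac{\varepsilon H^{1/4}}{\sqrt N}+\varepsilon^2H^{1/2}\Big\}.$$
*The average of the source SFs attains this rate.*

**Proof:** For the upper bound in (a), apply (2) with $\sigma=\varepsilon/\sqrt N$. For (b), inequality (2) with the features $(r,0)$ gives $\operatorname{Var}\tilde Q(o)\le C\varepsilon^2H^{5/2}$, and (3) bounds the bias. Both errors are also at most $2H$. The lower bounds are proved in Sections 4.1 and 4.2. ♠

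The second term in (b) binds every estimator, including a Gaussian process with any kernel. In the worst case, source SFs stop helping after about $1/(\varepsilon^2\sqrt H)$ environments, while source dynamics keep helping.

#### Theorem 4

*Define the loss of a policy $\pi$ against a set $\Pi$ as $\max_{\pi''\in\Pi}Q^{\pi''}(o)-Q^\pi(o)$, measured in the target.*

*(a) GPI with SFs computed in one $\varepsilon$-source loses at most $2\sqrt2\,\varepsilon H^{3/2}$ against its library. In some MDP its expected loss is at least $cH\min\{1,\varepsilon\sqrt H\}$, although the library consists of one target-optimal policy. In that MDP the GPI policy is source-optimal, and its expected source value exceeds its expected target value by at least the same amount.*

*(b) The expected loss of Algorithm 1 against its $n$ candidates is at most $C\varepsilon H^{5/4}\sqrt{\log(2n)/N}$.*

**Proof:** The example is in Section 4.3. The upper bounds are in the supplementary material.

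Part (a) is an instance of the optimiser's curse (Smith and Winkler, 2006). It matters here because Abdolshah et al. record, in each source, the SFs of that source's own optimal policy. Such measurements can have a bias of order $\varepsilon H^{3/2}$. Evaluating the policy in an independent source restores Theorem 2.

The example also shows that their Theorem 1 cannot hold as stated. With equal rewards and fixed $H$, its right side is $O(\varepsilon^2)$ on this MDP, whereas the loss has order $\varepsilon$. We use none of their bounds.

## 4. Hard Environments

In place of simulations, we analyse three environments that prove the lower bounds. Put $\eta=\varepsilon/4$. We need two elementary facts.

**Coins.** Take an odd number $m$ of independent signs with mean $b$. The probability that their sum is positive is increasing in $b$, with derivative
$$m2^{-m}\binom{m-1}{(m-1)/2}(1-b^2)^{(m-1)/2}.$$
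This is at least $c\sqrt m$ for $|b|\le m^{-1/2}$. So the probability differs from $1/2$ by at least $c\min\{1,|b|\sqrt m\}$. Discarding one sign if necessary, the laws of any $m\ge1$ signs with means $b$ and $-b$ have total variation distance at least $c\min\{1,|b|\sqrt m\}$.

**Corridors.** A walk on $\{-L,\dots,L\}$ starts at $0$ and steps up with probability $(1+\theta)/2$, where $0<\theta<1$, and down otherwise. Let $T$ be the time at which it reaches $\pm L$. A path to $L$ is $((1+\theta)/(1-\theta))^L$ times as likely as its mirror image. Hence, for any discount $\lambda\in(0,1]$,
$$\mathbb E[\lambda^T;\text{ exit at }\pm L]=a(1\pm\beta),\qquad \beta=\tanh(L\operatorname{artanh}\theta),\quad 2a=\mathbb E\lambda^T.$$
Wald's identity gives $\mathbb ET=L\beta/\theta\le L^2$. With Jensen's inequality,
$$2a\ge\lambda^{L^2},\qquad\beta\ge\tfrac34\min\{1,L\theta\}.\tag{4}$$
Replacing $\theta$ by $-\theta$ preserves $a$ and reverses $\beta$. A corridor with independent random drifts is the environment of Sinai (1982).

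### 4.1 A Tree of Corridors

Let $k=\lfloor\kappa\rfloor$ and $L=\lfloor\sqrt{H/k}\rfloor$. Take a binary tree of depth $k$ and replace each internal node by a corridor. Its two exits are the centres of the child corridors, or absorbing leaves at the last level. There is one action, and $o$ is the centre of the root. The features are the indicators of the $2^k\le D$ leaves.

Give each internal node an independent uniform sign $s$. At each interior position of its corridor, a source steps up with probability $(1+\eta\chi)/2$. Here the $\chi$ are independent signs with mean $s\delta$, and $\delta=1/(4\sqrt{NL})$. The target is the mean kernel, which has drift $s\eta\delta$ in that corridor. Relative deviations are at most $2\eta/(1-\eta)\le\varepsilon$.

Define $a,\beta$ using $\lambda=\gamma$ and $\theta=\eta\delta$. The target SF of a leaf is
$$Ha^k\prod_{j=1}^k(1+\beta s_j),$$
where $s_j$ is the sign of its $j$th ancestor multiplied by the direction taken there.

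The data on one node consist of at most $2NL$ signs. Their two possible laws have KL divergence at most $8NL\delta^2=1/2$, and hence total variation distance at most $1/2$. We may therefore generate the data as follows. Each node is *hidden* with probability $1/2$, independently of all signs and of the other nodes. The data of a hidden node have a law that does not depend on its sign.

Tell the estimator which nodes are hidden and the signs of all the others. The hidden signs remain independent and uniform. Consider a leaf with $m$ hidden ancestors. By symmetry, every constant $z$ satisfies
$$\mathbb E\Big|\prod_{j\le m}(1+\beta s_j)-z\Big|\ge\frac12\mathbb E\Big|\prod_{j\le m}(1+\beta s_j)-\prod_{j\le m}(1-\beta s_j)\Big|\ge c\min\{1,\beta\sqrt m\}.$$
The middle expression is the total variation distance in the coin fact.

Given the set of hidden nodes, the product over the revealed ancestors has mean one. Also $m\ge k/2$ with probability at least $1/2$. So each leaf contributes Bayes risk at least $cHa^k\min\{1,\beta\sqrt k\}$. By (4), $(2a)^k\ge\gamma^H\ge1/4$. Summing over leaves gives a risk of at least
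$$cH\min\{1,\varepsilon\sqrt{kL/N}\}.$$
Since $kL\ge\frac12\sqrt{Hk}$, this proves Theorem 3(a). Taking $k=1$ and rewarding one leaf gives the first term of Theorem 3(b), because source SFs are functions of source kernels. ♠

### 4.2 Two Targets with the Same Source Features

Take one corridor with $L=\lfloor\sqrt H\rfloor$, absorbing ends, one action, and an extra absorbing state $\dagger$. The two features indicate the ends, $w=(1,-1)$, and $o$ is the centre. Put $\lambda=1-4/H$. An interior row with parameters $(\rho,\theta)$ is:

| up | down | stay | move to $\dagger$ |
|---|---|---|---|
| $\dfrac{\rho\lambda(1+\theta)}{2\gamma}$ | $\dfrac{\rho\lambda(1-\theta)}{2\gamma}$ | $\dfrac{1-\rho}{\gamma}$ | $\dfrac{4\rho-1}{\gamma H}$ |

These entries sum to one. They are nonnegative for $1/4\le\rho\le1$ and $|\theta|\le1$. The parameter $\rho$ cancels from the Bellman equation at position $i$, which becomes
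$$\psi(i)=\lambda\Big[\frac{1+\theta_i}2\psi(i+1)+\frac{1-\theta_i}2\psi(i-1)\Big].$$

Consider two worlds, $s=\pm1$. In world $s$, a source draws independent uniform signs $\chi_i$ and uses
$$\theta_i=\eta\chi_i,\qquad\rho_i=(1+s\eta\chi_i)/2.$$
Its SFs depend only on the $\chi_i$. The entire SF function therefore has the same law in both worlds.

A row is affine in $(\rho,\rho\theta)$, so the mean kernel has $\rho=1/2$ and $\theta=s\eta^2$. Each source entry differs from its mean by a relative amount at most $3\eta\le\varepsilon$. By (4) and $\lambda^H\ge(3/4)^{16}$, the target value is
$$Q(o)=2sHa\beta,\qquad 2a\beta\ge c\min\{1,\varepsilon^2\sqrt H\}.$$
An estimator has the same distribution in both worlds, so in one of them its expected error is at least $2Ha\beta$. This holds for every $N$ and completes Theorem 3(b). It also shows that (3) is sharp when $\varepsilon^2\sqrt H\le1$. ♠

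### 4.3 A Lattice with Two Actions

Let $T$ be the largest odd integer not exceeding $H$. The pair $o$ leads to the state $(0,0)$. From $(t,i)$ with $t<T$, action $j\in\{1,2\}$ leads to $(t+1,i\pm1)$ with probabilities $(1\pm\theta_j)/2$. States with $t=T$ are absorbing and give reward one if $i>0$. All other rewards are zero.

The target has $\theta_1=0$ and $\theta_2=-\eta$. The source adds an independent uniform $\pm\eta$ to the drift of each state-action pair.

Under any policy, in either environment, write $d(t,i)=V(t,i+1)-V(t,i-1)$ for the difference of neighbouring state values. For $t<T$, this is a combination of $d(t+1,i+1)$ and $d(t+1,i-1)$ with strictly positive coefficients. By backward induction, stepping up is strictly better than stepping down unless the final reward is already determined.

It follows that always taking action 1 is optimal in the target. Let this policy $\pi$ be the library. Wherever the action matters, the GPI policy $\pi'$ takes the action with the larger source drift. It is therefore source-optimal, and it takes action 2 with probability $1/4$, independently across such states.

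No state with $t<T$ is visited twice. Averaged over the source, the target value of $\pi'$ is thus that of a walk with independent steps of mean $-\eta/4$. By the coin fact, its expected loss is at least $cH\gamma^{T+1}\min\{1,\eta\sqrt T\}$. For the same reason $\mathbb E\tilde Q^\pi(o)=Q^\pi(o)$, and so $\mathbb E\tilde Q^{\pi'}(o)\ge Q^\pi(o)$. This gives the stated bias. ♠

## 5. Conclusion

For a fixed policy, independent centred noise in the dynamics gives approximately Gaussian, correlated measurements of the target SFs. Their worst-case size is $\varepsilon H^{5/4}$ for one reward, and only $(\log D)^{1/4}$ times larger over all rewards. They carry an irreducible error of order $\varepsilon^2H^{3/2}$, and optimising the policy in the same source can bias them by $\varepsilon H^{3/2}$.

The analysis needs independent rows and a common support. It does not cover a single physical parameter that moves all rows together. We have also not determined the dependence on $D$ in Theorem 3(b) when all rewards must be handled at once.

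## References

- Abdolshah, M., Le, H., Karimpanal George, T., Gupta, S., Rana, S., Venkatesh, S. (2021). A new representation of successor features for transfer across dissimilar environments. *ICML*.
- Azar, M. G., Munos, R., Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Chen, L. H. Y., Goldstein, L., Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Dayan, P. (1993). Improving generalization for temporal difference learning: the successor representation. *Neural Computation* 5.
- Kearns, M., Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
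- Lobel, S., Parr, R. (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Mannor, S., Simester, D., Sun, P., Tsitsiklis, J. N. (2007). Bias and variance approximation in value function estimates. *Management Science* 53.
- Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability* 26.
- Nikulski, E., et al. (2026). Robust successor features. arXiv:2609.31016.
- O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.
- Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory of Probability and Its Applications* 27.
- Smith, J. E., Winkler, R. L. (2006). The optimizer's curse. *Management Science* 52.
- Thiede, E., Van Koten, B., Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
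- Zuckerman, D. (2026). Markov chain robustness. *ITCS*.

## 6. Supplementary Materials

### 6.1 Tools and Notation

We use three published inequalities. Let $Z$ be a function of independent variables $X_i$.

- **Efron–Stein.** If $Z_i$ does not depend on $X_i$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Boucheron et al., 2013, Theorem 3.1).
- **Its exponential form.** If $Z_i$ is the infimum of $Z$ over the $i$th variable and $\sum_i(Z-Z_i)^2\le v$ always, then $\Pr(Z-\mathbb EZ>t)\le e^{-t^2/(2v)}$ (ibid., Theorem 6.7).
- **Normal approximation.** If the $X_i$ are centred with total variance $s^2>0$, then their sum is within Wasserstein-1 distance $C\sum_i\mathbb E|X_i|^3/s^2$ of $\mathcal N(0,s^2)$ (Chen et al., 2011, Chapter 3).

Under a fixed policy, $\tilde P$ inherits from $\tilde p$ the three source properties and the noise level. We therefore work with arbitrary stochastic matrices on $\mathbb X$. For a function $u$, define
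$$b_x(u)=\gamma\min_{z\in\mathbb R}\sum_yP(x,y)|u(y)-z|,\qquad I_x(u)=G(o,x)\,b_x(u).$$
The map $b_x$ is a seminorm, and we call $I_x(u)$ the *influence* of row $x$.

A row vector $\Lambda$ is an *$\eta$-perturbation of row $x$* if its entries sum to zero and $|\Lambda|\le\eta P(x,\cdot)$. In this section $\eta$ is a free parameter. Such a vector satisfies
$$\gamma|\Lambda u|\le\eta\,b_x(u).\tag{5}$$

### 6.2 Theoretical Proofs

Part (a) of the first lemma is a discounted analogue of entrywise sensitivity bounds (O'Cinneide, 1993; Thiede et al., 2015). Part (b) is the total-variance argument. Part (c) adapts the entropy argument of Neyman (2013).

#### Lemma 1

*Let $P$ be any stochastic matrix, and let $u=Gg$ with $g\ge0$.*

*(a) $G(x,x)b_x(u)\le2u(x)$ and $I_x(u)\le2u(o)$. In particular, $b_x(G(\cdot,x))\le2$.*

*(b) $\sum_xI_x(u)\le\sqrt H\max u$. Hence $\sum_xI_x(u)^2\le2\sqrt H\,u(o)\max u$.*

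*(c) If $f_1,\dots,f_m\ge0$ sum to one and $u_d=(1-\gamma)Gf_d$, then $\sum_{d,x}I_x(u_d)\le\sqrt{2H\log m}$.*

**Proof:** (a) Let $T_x\ge0$ be the hitting time of $x$, and put $h(y)=\mathbb E_y\gamma^{T_x}=G(y,x)/G(x,x)$. The strong Markov property gives $u(y)\ge h(y)u(x)$. The identity $G=I+\gamma PG$ gives $1-\gamma Ph(x)=1/G(x,x)$. Also $\gamma Pu(x)\le u(x)$. With $Y\sim P(x,\cdot)$,
$$b_x(u)\le2\,\mathbb E\big(\gamma Pu(x)-\gamma u(Y)\big)_+\le2u(x)\,\mathbb E\big(1-\gamma h(Y)\big)=\frac{2u(x)}{G(x,x)}.$$
Thus $I_x(u)\le2h(o)u(x)\le2u(o)$.

(b) Scale so that $u\le1$. Since $\gamma Pu=u-g$,
$$b_x(u)^2\le\big[\gamma^2P(u^2)-(u-g)^2\big](x)\le\big[2g-(I-\gamma P)u^2\big](x).$$
Applying $G$ gives $\sum_xG(o,x)b_x(u)^2\le2u(o)-u(o)^2\le1$. Now use Cauchy–Schwarz and $\sum_xG(o,x)=H$.

(c) The vector $\mathbf u(x)=(u_d(x))_d$ is a probability vector. Let $E(x)$ be its Shannon entropy, and put
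$$j(x)=\sum_yP(x,y)\,\mathrm{KL}\big(\mathbf u(y)\,\|\,P\mathbf u(x)\big).$$
The entropy of $P\mathbf u(x)$ equals $PE(x)+j(x)$. Since $\mathbf u=(1-\gamma)\mathbf f+\gamma P\mathbf u$, concavity gives $E\ge\gamma PE+\gamma j$. Hence $\gamma Gj\le E\le\log m$. Pinsker's inequality gives $\sum_db_x(u_d)\le\gamma\sqrt{2j(x)}$, and Cauchy–Schwarz finishes the proof. ♠

#### Lemma 2

*Obtain $P'$ from $P$ by adding an $\eta$-perturbation $\Lambda$ to row $x$, where $\eta\le1/8$. Put $\alpha=\gamma\Lambda G(\cdot,x)$. Then $|\alpha|\le2\eta$. For $u=Gg$ and $u'=G'g$,*
$$u'=u+G(\cdot,x)\frac{\gamma\Lambda u}{1-\alpha},\qquad I_x(u)\le3I'_x(u'),\tag{6}$$
*where primes refer to $P'$.*

**Proof:** The bound on $\alpha$ follows from (5) and Lemma 1(a). The identity is the Sherman–Morrison formula. It gives $G'(o,x)=G(o,x)/(1-\alpha)\ge\frac45G(o,x)$. It also gives
$$b'_x(u')\ge\tfrac78b_x(u')\ge\tfrac78\Big(1-\frac{2\eta}{1-\alpha}\Big)b_x(u)\ge\tfrac7{12}b_x(u).$$
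Multiply the two inequalities. ♠

#### Lemma 3

*Fix functions $f_d\ge0$. For any stochastic matrix put $u_d=(1-\gamma)Gf_d$, and suppose that $\sum_{d,x}I_x(u_d)\le J$ for every such matrix. Let*
$$F(P)=\sum_d\Phi_d(u_d(o)),$$
*where each $\Phi_d$ is twice continuously differentiable on $[0,\infty)$, with $|\Phi_d'|\le3$ and $z|\Phi_d''(z)|\le2$. If $\tilde P$ is an $\eta$-source for $P$ with $\eta\le1/8$ and noise level $\sigma$, then*
$$|\mathbb EF(\tilde P)-F(P)|\le42\sigma^2J.$$

**Proof:** Form $P_t$ by taking each row independently from $\tilde P$ with probability $t$, and from $P$ otherwise. Let $P_t^{x,1}$ and $P_t^{x,0}$ be the same matrix with row $x$ forced to come from $\tilde P$ and from $P$, respectively. By multilinearity,
$$\frac{d}{dt}\mathbb EF(P_t)=\sum_x\mathbb E\big[F(P_t^{x,1})-F(P_t^{x,0})\big].$$

Condition on $P_t^{x,0}$, which is independent of $\Delta_x$, and compute all quantities at this matrix. Write $v_d=u_d(o)$ and $I_d=I_x(u_d)$. By Lemma 2, switching row $x$ changes $v_d$ by
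$$\delta_d=\frac{\ell_d}{1-\alpha},\qquad\ell_d=\gamma G(o,x)\Delta_xu_d.$$
We have $\mathbb E\ell_d=0$. Minkowski's inequality gives $\|\ell_d\|_{L^2}\le\sigma I_d$ and $\|\alpha\|_{L^2}\le2\sigma$. Using $|\alpha|\le1/4$ and $I_d\le2v_d$,
$$|\mathbb E\delta_d|=\Big|\mathbb E\frac{\ell_d\alpha}{1-\alpha}\Big|\le\tfrac83\sigma^2I_d,\qquad\mathbb E\delta_d^2\le\tfrac{32}9\sigma^2v_dI_d,\qquad|\delta_d|\le v_d/3.$$
If $v_d=0$, nothing changes. Otherwise $|\Phi_d''|\le3/v_d$ between $v_d$ and $v_d+\delta_d$, and Taylor's theorem gives
$$|\mathbb E\Phi_d(v_d+\delta_d)-\Phi_d(v_d)|\le14\sigma^2I_d.$$
By (6), $I_d$ is at most three times the corresponding influence at $P_t$. All influences now refer to one matrix, so they sum to at most $J$. Integrate over $t\in[0,1]$. ♠

#### Proof of Theorem 1

Let $\tau$ be independent of the chain, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then $\psi(o)=H\,\mathbb E\phi(x_\tau)$. Write $\tilde P=P(1+\xi)$ entrywise. We have $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$. The chain rule for KL divergence and Pinsker's inequality, applied to the laws of $(x_0,\dots,x_\tau)$, give
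$$\|\tilde\psi(o)-\psi(o)\|_1^2\le2H^2\sum_{x,y}G(o,x)P(x,y)\xi(x,y)^2.$$
This proves (1). It also bounds the expectation of the left side by $2\sigma^2H^3$, which proves (2) when $\kappa=H$.

For the other case, let the $2D+1$ functions $f_d$ be the positive parts of the features, their negative parts, and $1-\|\phi\|_1$. Let $v$ and $\tilde v$ be the probability vectors $(u_d(o))_d$ in the target and the source. We track their triangular discrimination, given by
$$\Phi_d(z)=\frac{(z-v_d)^2}{z+v_d},$$
with $\Phi_d(z)=z$ if $v_d=0$. For $v_d>0$,
$$\Phi_d'(z)=1-\frac{4v_d^2}{(z+v_d)^2}\in[-3,1],\qquad z\Phi_d''(z)=\frac{8zv_d^2}{(z+v_d)^3}\le\frac{32}{27}.$$
Also $F(P)=0$, and Cauchy–Schwarz gives $\|\tilde v-v\|_1^2\le2F(\tilde P)$. Lemmas 1(c) and 3 now give
$$\mathbb E\|\tilde\psi(o)-\psi(o)\|_1^2\le H^2\,\mathbb E\|\tilde v-v\|_1^2\le84\sigma^2H^2\sqrt{2H\log(2D+1)}.\qquad♠$$

#### Proof of Theorem 2

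Put $f=(1+r)/2$, $u=(1-\gamma)Gf\in[0,1]$, and $Z(P)=u(o)$. Then $Q=2Hu-H$. By (5), the summand of $\zeta(o)$ indexed by $y$ is at most $2\varepsilon HI_y(u)$ in absolute value. Since $o$ is arbitrary, Lemma 1(a,b) gives the claims about $\zeta$ and $K$. The Wasserstein bound then follows from (3) and the normal approximation in Section 6.1.

It remains to prove (3). The derivative of $Z$ at $P'$, in the direction that adds $\Lambda$ to row $x$, is
$$U_x(P';\Lambda)=\gamma G'(o,x)\Lambda u'.$$
We must show that
$$R=Z(\tilde P)-Z(P)-\sum_xU_x(P;\Delta_x)$$
satisfies $\mathbb ER^2\le C\varepsilon^4H$. By Lemma 3 with $\Phi(z)=z$ and Lemma 1(b), any $\eta$-source of any target, with $\eta\le1/8$, satisfies
$$|\mathbb EZ(\tilde P)-Z(P)|\le42\eta^2\sqrt H.\tag{7}$$

*Step 1: second derivatives.* At any stochastic matrix, put $M_{xy}=I_x(G(\cdot,y))\,b_y(u)$. The maximum of $G(\cdot,y)$ is $G(y,y)$. Lemma 1 therefore gives
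$$\sum_{x,y}M_{xy}^2\le2\sqrt H\sum_yG(o,y)G(y,y)b_y(u)^2\le4\sqrt H\sum_yI_y(u)\le4H.\tag{8}$$
Let $A$ be a matrix whose row $x$ is an $\eta_x$-perturbation of row $x$. The second derivative of $Z$ in direction $A$ is $2\gamma^2(GAGAu)(o)$. By (5) and (8), its absolute value is at most
$$2\sum_{x,y}\eta_x\eta_yM_{xy}\le4\sqrt H\sum_x\eta_x^2.$$

*Step 2: the mean of the gradient.* Call $\Lambda$ *admissible at $x$* if it is an $\varepsilon$-perturbation of row $x$ of the target. Define
$$\beta_x=\max_{\Lambda\text{ admissible at }x}\big[\mathbb EU_x(\tilde P;\Lambda)-U_x(P;\Lambda)\big].$$
The admissible set is symmetric, so $\beta_x$ also bounds the absolute value. Take numbers $t_x\ge0$ with $\sum_xt_x^2=1$, and let row $A_x$ of $A$ be $t_x$ times a maximiser.

If $P'$ is $\varepsilon$-close to $P$, every matrix on the segment from $P'$ to $P'+A$ is stochastic and at least $P/2$ entrywise. Step 1 with $\eta_x=2\varepsilon t_x$ gives
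$$\Big|Z(P'+A)-Z(P')-\sum_xU_x(P';A_x)\Big|\le8\varepsilon^2\sqrt H.$$
Apply this at $P'=\tilde P$ and at $P'=P$, take expectations, and subtract:
$$\sum_xt_x\beta_x\le|\mathbb EZ(\tilde P+A)-Z(P+A)|+|\mathbb EZ(\tilde P)-Z(P)|+16\varepsilon^2\sqrt H.$$
The matrix $\tilde P+A$ is a $2\varepsilon$-source for $P+A$, so (7) bounds both differences. Maximising over $(t_x)$ gives
$$\sum_x\beta_x^2\le C\varepsilon^4H.\tag{9}$$

*Step 3: fluctuations of the gradient.* Let $\tilde P^y$ be $\tilde P$ with row $y$ reset to its target value. This is a $2\varepsilon$-perturbation of row $y$ of $\tilde P$. In this step $G,u,b,I,M$ are computed at $\tilde P$, and $G^y,u^y$ at $\tilde P^y$.

Fix $\Lambda$ admissible at $x$, where $x=y$ is allowed. By (5), (6) and Lemma 1(a),
$$|G^y(o,x)-G(o,x)|\le C\varepsilon I_y(G(\cdot,x))\le2C\varepsilon G(o,x),$$
$$\gamma|\Lambda(u^y-u)|\le C\varepsilon^2b_x(G(\cdot,y))\,b_y(u),\qquad\gamma|\Lambda u|\le2\varepsilon b_x(u).$$
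Since
$$U_x(\tilde P^y;\Lambda)-U_x(\tilde P;\Lambda)=\big(G^y(o,x)-G(o,x)\big)\gamma\Lambda u+G^y(o,x)\,\gamma\Lambda(u^y-u),$$
we obtain
$$|U_x(\tilde P^y;\Lambda)-U_x(\tilde P;\Lambda)|\le C\varepsilon^2(M_{yx}+M_{xy}).\tag{10}$$

Split $U_x(\tilde P^x;\Lambda)-U_x(P;\Lambda)$ at the intermediate values $U_x(\tilde P;\Lambda)$ and $\mathbb EU_x(\tilde P;\Lambda)$. Bound the three pieces by (10), by Efron–Stein with (10), and by $\beta_x$, respectively. This gives
$$\mathbb E\big[U_x(\tilde P^x;\Lambda)-U_x(P;\Lambda)\big]^2\le3\beta_x^2+C\varepsilon^4\sum_y\mathbb E(M_{xy}^2+M_{yx}^2).$$
The right side does not depend on $\Lambda$, and $\Delta_x$ is independent of $\tilde P^x$. We may therefore substitute $\Lambda=\Delta_x$. By (8) and (9),
$$\sum_x\mathbb E\big[U_x(\tilde P^x;\Delta_x)-U_x(P;\Delta_x)\big]^2\le C\varepsilon^4H.\tag{11}$$

*Step 4: the remainder.* Let $R_x$ be $R$ with $\Delta_x$ set to zero. Lemma 2, applied at $\tilde P^x$, gives
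$$R-R_x=\frac{U_x(\tilde P^x;\Delta_x)}{1-\alpha}-U_x(P;\Delta_x),\qquad|\alpha|\le2\varepsilon.$$
It also gives $|U_x(\tilde P^x;\Delta_x)|\le3\varepsilon\tilde I_x(\tilde u)$. Dropping the denominator thus costs at most $C\varepsilon^2\tilde I_x(\tilde u)$. Efron–Stein, (11) and Lemma 1(b) now give $\operatorname{Var}R\le C\varepsilon^4H$. Finally, (7) gives $|\mathbb ER|\le C\varepsilon^2\sqrt H$. Multiplying $R$ by $2H$ proves (3). ♠

#### Proof of the upper bounds in Theorem 4

(a) In the source, the GPI policy is at least as good as every library policy. Apply (1) to the GPI policy and to the best library policy.

(b) Condition on $\tilde p_0$ and fix a candidate. Define $Z$ as above, and compute influences at the averaged matrix $\bar P$. Replacing row $x$ of one source is a $2\varepsilon/(N(1-\varepsilon))$-perturbation of row $x$ of $\bar P$. By Lemma 2, it changes $Z(\bar P)$ by at most $3\varepsilon I_x(u)/N$. By Lemma 1(b), the squares of these bounds, summed over all rows and sources, are at most $18\varepsilon^2\sqrt H/N$. The exponential Efron–Stein inequality, applied to $Z$ and $-Z$, gives
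$$\Pr\big(|\bar Q(o)-\mathbb E\bar Q(o)|>t\big)\le2\exp\Big(-\frac{Nt^2}{144\varepsilon^2H^{5/2}}\Big).$$

Put $z=\varepsilon H^{1/4}/\sqrt N$. Lemma 3 with $\sigma=\varepsilon/\sqrt N$ bounds the bias of $\bar Q(o)$ by $CHz^2$. The loss is at most twice the largest estimation error among the $n$ candidates. By a union bound, its expectation is at most $CH(z\sqrt{\log(2n)}+z^2)$. If $z\le1$, the second term is absorbed by the first. If $z>1$, the claim follows because the loss never exceeds $2H$. ♠
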